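# Hidden Parasites: Spurious Causal Abstraction Without Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear alignment map can make a feature appear to control an output that it never affects. Sutter et al. (2026) call this a parasite feature, and regard it as a case of *divergence*, in which interventions push hidden states off their natural distribution. We ask whether a parasite has to diverge. It does not: there are **hidden parasites**, whose intervened states have exactly the natural distribution. We determine how accurate they can be. For a balanced binary feature, the maximum across-class accuracy is **5/6** for linear maps when feature and output occupy independent subspaces. It is **7/8** for arbitrary maps when only their labels are independent. The linear bound needs no assumption on dimension, intervention rank or moments, and its sharp value tends to 1 for rare features. Perfect accuracy on a balanced feature requires a total variation divergence of 1/4, which is also sharp. For general one-node algorithms on independent subspaces, an exact linear parasite must diverge, but one with accuracy $1-\varepsilon$ need not.

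## 1 Introduction

Causal Abstraction tests whether a deep neural network (DNN) implements an algorithm by comparing the two under interventions (Geiger et al., 2025). The test depends on an alignment map, which selects the part of a hidden state to be exchanged between inputs. This map is usually learned, for instance by Distributed Alignment Search (Geiger et al., 2024).

A learned map can supply a mechanism that the network lacks. Unrestricted maps can align essentially any algorithm (Sutter et al., 2025). Even a linear map can read from one direction and write to an unrelated one (Makelov et al., 2024; Sutter et al., 2026), so that the gender of a subject seems to govern the number of a verb.

One proposed safeguard is to keep intervened states close to the natural distribution (Grant et al., 2025). Sutter et al. (2026) classify their parasite features as a form of the divergence that this safeguard targets, while remarking that the divergence may be mild. This suggests a question: *can a parasite have no divergence at all, and if so, how convincing can it be?*

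After fixing notation (§2), we exhibit such a parasite (§3) and formalize the notion (§4). We then prove sharp ceilings on its accuracy (§5). The main step is a structure theorem: a linear map that does not diverge can carry only a Gaussian signal between independent subspaces, and that signal arrives with Gaussian noise of at least three times its variance. Finally, we treat algorithms that agree with the network on every input (§6) and discuss what a divergence check certifies (§7).

## 2 Causal Abstraction and Divergence

Let $x$ be a random input and $h=h(x)\in\mathbb R^d$ its hidden state at a fixed layer, with distribution $\mu$. The rest of the DNN maps $h$ to an output $y(h)$. A **feature** is a function $f(h)$. All functions are measurable.

An **alignment map** is a bimeasurable bijection $\phi(h)=(\alpha,\beta)$, where the block $\alpha$ is claimed to hold the feature. We draw a **base** and a **source** input independently, and mark their quantities with superscripts $\mathtt b$ and $\mathtt s$. The intervened state is
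$$h'=\phi^{-1}(\alpha^{\mathtt s},\beta^{\mathtt b}).$$
When $\phi$ is linear, this reads
$$h'=Ph^{\mathtt s}+(I-P)h^{\mathtt b}$$
for a matrix with $P^2=P$. Rotation maps give orthogonal projections $P$. We allow every rank.

Let $\nu$ be the distribution of $h'$. The **divergence** of the map is the total variation distance
$$\delta=\sup_E|\mu(E)-\nu(E)|.$$
It vanishes exactly when $\alpha$ and $\beta$ are independent. In that case, every activation computed from $h'$ also has its natural distribution.

Until §6, both $f$ and $y$ take values in $\{\pm1\}$, and the hypothesized algorithm copies the feature to the output. Write $p=\Pr(f=1)\in(0,1)$. Like CausalGym (Arora et al., 2024), we score interventions on pairs whose labels differ. The **accuracy** is
$$\mathrm{Acc}=\Pr\big(y(h')=f^{\mathtt s}\mid f^{\mathtt s}\ne f^{\mathtt b}\big)=\frac12+\frac{\Gamma}{8p(1-p)},\qquad \Gamma=\mathbb E\big[y(h')(f^{\mathtt s}-f^{\mathtt b})\big].\tag{1}$$
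The parasites constructed in Theorem 1 of Sutter et al. (2026) have accuracy 1.

## 3 Motivating Example: Hidden Agreement

Suppose a layer holds two independent standard Gaussian scores, $h=(D,S)$. The sign of $D$ is the subject's gender $f$. The sign of $S$ sets the verb's number $y$, and nothing downstream reads $D$.

Now rotate by $45^\circ$ and exchange the coordinate $(D+S)/\sqrt2$. The rotated coordinates are again independent, so the divergence is zero. Yet the number score becomes
$$S'=\tfrac12\big(D^{\mathtt s}-D^{\mathtt b}+S^{\mathtt s}+S^{\mathtt b}\big).$$
It has correlation $\frac12$ with $D^{\mathtt s}$ and $-\frac12$ with $D^{\mathtt b}$. The signs of two standard Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. Hence $\Gamma=\frac23$ and $\mathrm{Acc}=\frac56$.

Gender thus appears to control number in five trials out of six, although no test can distinguish a sample of intervened states from a sample of natural ones. The source's gender score is one of four equal terms in $S'$. We will show that this share cannot be increased.

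## 4 Defining Independence and Hidden Parasites

Sutter et al. (2026) leave causal independence informal, and propose data-level and subspace-level conditions for it. We make these precise at two strengths.

**Assumption 1 (Independent labels).** Under $\mu$, the variables $f(h)$ and $y(h)$ are independent.

**Assumption 2 (Independent subspaces).** There are complementary projections $\Pi_1$ and $\Pi_2=I-\Pi_1$ such that $\Pi_1h$ and $\Pi_2h$ are independent under $\mu$, with $f=f\circ\Pi_1$ and $y=y\circ\Pi_2$.

In words, Assumption 1 says that the feature tells us nothing about the natural output. Assumption 2 is stronger: the layer has two unrelated parts, one holding the feature and the other driving the output. The parts need not be orthogonal, and $f$ and $y$ may be nonlinear. Discriminative and steering directions correspond to the case where $f$ and $y$ are signs of linear scores. We do not require a margin around the thresholds.

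**Definition 1.** Under either assumption, an alignment map finds a **hidden parasite** if $\delta=0$ and $\mathrm{Acc}>\frac12$.

## 5 Sharp Limits on the Accuracy of Hidden Parasites

### 5.1 Linear Alignment Maps

Let $\Phi$ be the standard Gaussian distribution function. For standard Gaussians $X,Y$ with correlation $r$, put
$$\Lambda_r(p,q)=\Pr\big(X\le\Phi^{-1}(p),\,Y\le\Phi^{-1}(q)\big),\qquad \mathcal A(p,r)=\frac12+\frac{\Lambda_r(p,\frac12)-\frac p2}{p(1-p)}.$$
In particular, $\mathcal A(\frac12,r)=\frac12+\frac2\pi\arcsin r$. We say that a random vector has **Gaussian factor** $C$ if it is distributed as a $\mathcal N(0,C)$ vector plus some independent vector. Gaussians may be degenerate.

**Theorem 1.** *Under Assumption 2, consider a linear alignment map with $\delta=0$. Then $N=\Pi_2P\Pi_1h$ is Gaussian, with some covariance $V$, and*
$$\Pi_2h'=N^{\mathtt s}-N^{\mathtt b}+W,$$
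*where $W$ is independent of $(\Pi_1h^{\mathtt s},\Pi_1h^{\mathtt b})$ and has Gaussian factor $2V$. Consequently,*
$$\mathrm{Acc}\le\mathcal A(p,\tfrac12),$$
*which is $\frac56$ at $p=\frac12$. For every $p$, a rotation in a Gaussian plane attains the bound. If no linear function of $\Pi_1h$ is a non-constant Gaussian, then $\mathrm{Acc}=\frac12$.*

*Proof sketch.* The formal proof is in App. A. The layer splits into independent parts in two ways, along $\Pi_1$ and along $P$. A Darmois–Skitovich argument forces the leak $N$ to be Gaussian. The leak enters the exchanged and the retained parts with opposite signs, which would make them dependent. Cancelling this dependence requires Gaussian noise in the second subspace, and we bound its covariance from below. Borell's inequality then limits what any readout can recover. ∎

The ceiling depends strongly on the base rate. It is about 0.88 at $p=0.1$ and 0.94 at $p=0.01$. It tends to 1 as $p\to0$, since $\Lambda_{1/2}(p,\frac12)/p\to1$. A rare feature can therefore support an almost perfect hidden parasite.

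### 5.2 Small Divergences

Finite datasets are not Gaussian, and they rarely satisfy independence exactly. We therefore relax both hypotheses to conditions that linear probes can test. The **probe divergence** of a projection $R$ is
$$\sup_{\text{half-spaces }H}\big|\Pr(h\in H)-\Pr\big(Rh^{\mathtt s}+(I-R)h^{\mathtt b}\in H\big)\big|.$$

**Theorem 2.**

*(a) Consider a sequence of layers of arbitrary dimensions, each with projections $\Pi_1$ and $P$ whose probe divergences tend to zero. Let $f=\operatorname{sign}D$ and $y=\operatorname{sign}S$, for linear scores $D=D\circ\Pi_1$ and $S=S\circ\Pi_2$. Suppose that $D(h)$ and $S(h)$ converge in distribution to limits with no atom at zero, and that $\Pr(f=1)\to p\in(0,1)$. Then*
$$\limsup\mathrm{Acc}\le\mathcal A(p,\tfrac12),$$
*and a sequence of finite datasets attains this limit. If the limit of $S(h)$ gives some open interval probability zero, then $\mathrm{Acc}\to\frac12$.*

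*(b) Under Assumption 2, let $h$ be Gaussian. Every linear map with $\mathrm{KL}(\mu\|\nu)\le\kappa<\infty$ satisfies*
$$\mathrm{Acc}\le\mathcal A\big(p,\tfrac12\sqrt{1+\rho}\big),\qquad\rho=\sqrt{1-e^{-2\kappa}}.$$
*The bound is attained for every $p$ and $\kappa$.*

*Proof sketch.* See App. B. For a scalar score, the proof of Theorem 1 uses only five random variables, whatever the dimension. We show that these have a joint limit to which the proof applies. For (b), the divergence bounds the correlation that may remain uncancelled. ∎

Intuitively, (a) says that a gap around the steering threshold exposes a linear parasite. Part (b) shows how little divergence is needed without such a gap: at $p=\frac12$, 90% accuracy costs 0.08 nats.

### 5.3 Arbitrary Alignment Maps

We now drop linearity and keep only the weaker assumption.

**Theorem 3.** *Let $p=\frac12$ and let Assumption 1 hold.*

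*(a) Every alignment map satisfies $\mathrm{Acc}\le\frac78+\frac34\delta$.*

*(b) If $\mathrm{Acc}=1$, then $\delta\ge\frac14$.*

*(c) For each $\delta\in[0,\frac14]$, there is a two-dimensional layer in which a rotation map has divergence $\delta$ and accuracy $\frac78+\frac12\delta$. Its discriminative and steering directions are orthogonal and have positive margins.*

*Proof sketch.* See App. C. Arrange the states in a grid with rows $\alpha$ and columns $\beta$. The output follows the source when cells with $f=y$ fill whole rows. It opposes the base when cells with $f\ne y$ fill whole columns. Since rows and columns cross, these demands conflict. ∎

Thus $\frac78$ is the exact maximum for hidden parasites, and $\frac14$ is the exact minimum divergence of a perfect one. Between these endpoints our bounds have slopes $\frac12$ and $\frac34$, and we leave that gap open.

## 6 Hidden Parasites That Agree with the Model

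The copying algorithm disagrees with the network on natural inputs, so a researcher would be unlikely to propose it. A more troubling case is an algorithm that computes the right answers, as in the carry-one task of Sutter et al. (2026).

Let $f$ and $y$ now take countably many values. A one-node algorithm outputs $g(x,v)$ when its node has value $v$. It **agrees with the model** if $g(x,f(h(x)))=y(h(x))$ for all $x$. An intervention **matches** it if $y(h')=g(x^{\mathtt b},f^{\mathtt s})$. In this section we score all pairs.

**Theorem 4.**

*(a) Under Assumption 2, suppose that a linear map has $\delta=0$ and matches almost surely. Then the node has no effect: for almost every $x$, the value $g(x,v)$ is the same for all $v$ with $\Pr(f=v)>0$.*

*(b) For every $\varepsilon>0$, there are a layer satisfying Assumption 2, an algorithm that agrees with the model, and a rotation with $\delta=0$, such that with probability at least $1-\varepsilon$ the intervention both matches and changes the output.*

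*(c) With a nonlinear map, one can have $\delta=0$ and match almost surely, under Assumption 2, an algorithm that agrees with the model and whose output always depends on its node.*

The proof is in App. D. Part (a) is a soundness guarantee: linearity and zero divergence together exclude exact parasites. Part (c) shows that it needs linearity, and part (b) shows that it survives no fixed tolerance for error.

## 7 Discussion

**What a Divergence Check Certifies.** Suppose a balanced feature is aligned with no divergence. Accuracy above $\frac56$ with a linear map rules out independent subspaces, and accuracy above $\frac78$ with any map rules out independent labels. A score of 80% rules out neither. For rare features or fine-grained outputs, even a score close to 100% can be spurious.

**Conditioning on Labels.** A stronger check compares the distribution of $h'$ given $f^{\mathtt s}=v\ne f^{\mathtt b}$ with that of natural states having $f=v$. If they are within $\varepsilon$ in total variation for both $v$, Assumption 1 immediately gives $\mathrm{Acc}\le\frac12+\varepsilon$. This supports label-aware objectives such as the counterfactual latent loss used by Grant et al. (2025). The check has limits for other algorithms: the example in Theorem 4(c) passes it exactly.

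**Limitations.** We draw base and source independently, and our ceilings do not cover minimal-pair designs. The examples in §3 and §5 need not preserve outputs on within-class pairs. Theorem 2(a) gives no rate. We have not measured how closely trained models approach these bounds.

## 8 Relation to Prior Work

Makelov et al. (2024) introduced the $45^\circ$ patch between a disconnected and a dormant direction, and Sutter et al. (2026) use the same geometry for their rotation parasites. A dormant direction is constant on natural data, so moving along it necessarily diverges. Our example applies the patch to a direction that already varies. It relies on the rotational symmetry that makes Gaussian independent components unidentifiable (Comon, 1994). Tanyel and Ayvaz (2026) bound the first-order effect of an orthogonal patch in terms of a network's gradients. Our ceilings concern accuracy, cover oblique maps, and do not depend on the network.

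Grant et al. (2025) show that coordinate patching diverges unless the support has product form, and give examples of harmful divergence. Liu and Chen (2026) study detectors based on activity outside its natural range. We address the converse question of what can remain spurious once divergence is removed.

That two incompatible splittings into independent parts force Gaussianity is classical (Darmois, 1953; Skitovich, 1953; Ghurye and Olkin, 1962). Courtade (2024) gives a general form for orthogonal splittings. Step 2 of App. A uses the standard finite-difference method of this literature. Our addition is the sharp Gaussian factor $2V$, which makes Borell's (1985) inequality applicable. The counting in Theorem 3(a) is akin to the bounds on squared degrees of Ahlswede and Katona (1978).

## 9 Conclusion

A parasite feature can leave the distribution of hidden states unchanged. For a balanced feature steering a binary output, this limits its accuracy to $\frac56$ or $\frac78$, depending on the assumptions. For rare features and fine-grained outputs, the limit approaches 1. Divergence should therefore be interpreted together with accuracy, the feature's base rate, and the class of alignment maps.

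## References

- Ahlswede, R., and Katona, G. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32.
- Arora, A., Jurafsky, D., and Potts, C. (2024). CausalGym: Benchmarking causal interpretability methods on linguistic tasks. *ACL*.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Courtade, T. (2024). Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.
- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.
- Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21.
- Geiger, A., et al. (2024). Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR*.
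- Geiger, A., et al. (2025). Causal abstraction: A theoretical foundation for mechanistic interpretability. *JMLR* 26.
- Ghurye, S., and Olkin, I. (1962). A characterization of the multivariate normal distribution. *Ann. Math. Statist.* 33.
- Grant, S., Han, S. J., Tartaglini, A., and Potts, C. (2025). Addressing divergent representations from causal interventions on neural networks. arXiv:2511.04638.
- Liu, B., and Chen, M. (2026). Right answer, wrong mechanism: Detecting pernicious divergence in causal interventions. arXiv:2609.39243.
- Makelov, A., et al. (2024). Is this the subspace you are looking for? An interpretability illusion for subspace activation patching. *ICLR*.
- Mossel, E., and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17.
- Skitovich, V. (1953). On a property of the normal distribution. *Dokl. Akad. Nauk SSSR* 89.
- Sutter, D., Minder, J., Hofmann, T., and Pimentel, T. (2025). The non-linear representation dilemma. arXiv:2507.08802.
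- Sutter, D., Yao, Q., Boguraev, S., et al. (2026). Parasite features: Causal abstraction through spurious pathways. arXiv:2611.26711.
- Tanyel, T., and Ayvaz, S. (2026). Whose effect is it? How objectives inflate learned subspace interventions. arXiv:2611.05033.

## A Proof of Theorem 1

We use two published results.

- **Cramér (1936).** If a sum of two independent random vectors is Gaussian, then both are Gaussian.
- **Borell (1985)**, in functional form (see Mossel and Neeman, 2015). Let $X,U$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $rI$, where $0<r<1$. For $u,v:\mathbb R^m\to[0,1]$, we have $\mathbb E[u(X)v(U)]\le\Lambda_r(\mathbb Eu(X),\mathbb Ev(U))$.

The proof has five steps. We write $\varphi_Z$ for the characteristic function of $Z$, and $K^+$ for the pseudoinverse of $K$.

**Step 1.** *Reduction to five random vectors.*

Let $L:\mathbb R^d\to\mathbb R^k$ be linear with $L\Pi_1=0$. For Theorem 1, take $L=\Pi_2$. Put $Q=I-P$ and $M=LP\Pi_1$, and define
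$$\xi=LP\Pi_2h,\quad\eta=LQ\Pi_2h,\quad G=MP\Pi_2h,\quad N_1=MP\Pi_1h,\quad N_2=MQ\Pi_1h.$$
Then $N:=Mh=N_1+N_2$. Since $L\Pi_1=0$ and $M\Pi_2=0$,
$$LPh=\xi+N,\quad LQh=\eta-N,\quad MPh=N_1+G,\quad MQh=N_2-G.$$
In particular,
$$Lh'=N^{\mathtt s}-N^{\mathtt b}+W,\qquad W=\xi^{\mathtt s}+\eta^{\mathtt b}.\tag{2}$$
Assumption 2 and $\delta=0$ give, respectively:

- **(I)** $(f,N_1,N_2)$ is independent of $(\xi,\eta,G)$.
- **(II)** $(\xi+N,\,N_1+G)$ is independent of $(\eta-N,\,N_2-G)$.

Steps 2–4 use only (I) and (II).

**Step 2.** *$N$ is Gaussian.*

Let $\varphi_1,\varphi_2$ be the characteristic functions of the two pairs in (II). Take the inner product of the first pair with $(a,c)$ and of the second with $(b,c)$. Their sum is $\langle a,\xi\rangle+\langle b,\eta\rangle+\langle a-b+c,N\rangle$. By (I) and (II),
$$\varphi_{\xi,\eta}(a,b)\,\varphi_N(a-b+c)=\varphi_1(a,c)\,\varphi_2(b,c).$$
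Near the origin we may take logarithms. With $\psi=\log\varphi_N$, the function $\psi(a-b+c)$ is then a sum of three terms, each omitting one of $a,b,c$. Its alternating sum over setting subsets of these variables to zero therefore vanishes.

Writing $B(s,t)=\psi(s+t)-\psi(s)-\psi(t)$, this says
$$B(s+s',t)=B(s,t)+B(s',t)$$
for small arguments. As $B$ is continuous and symmetric, it is bilinear near zero. Then $\psi(t)-\frac12B(t,t)$ is continuous and locally additive, hence linear near zero. So $\psi$ is locally a quadratic polynomial. It follows that $N$ has all moments and that its cumulants above order two vanish. Gaussian laws are determined by their moments, so $N$ is Gaussian.

**Step 3.** *$G$ is Gaussian, and $(N_1,N_2)$ is jointly Gaussian with cross-covariance $K=\operatorname{Cov}G$. Moreover, $K\preceq V/4$.*

By (II), $N=(N_1+G)+(N_2-G)$ is a sum of independent vectors. By Cramér's theorem both are Gaussian. By (I) and the same theorem, so are $N_1$, $N_2$ and $G$. Now (I) and (II) give
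$$\varphi_{N_1,N_2}(a,b)\,\varphi_G(a-b)=\varphi_{N_1}(a)\varphi_G(a)\,\varphi_{N_2}(b)\varphi_G(-b).$$
Dividing by $\varphi_G(a-b)$ yields $\varphi_{N_1,N_2}(a,b)=\varphi_{N_1}(a)\varphi_{N_2}(b)e^{-a^\top Kb}$, as claimed. Finally, $0\preceq\operatorname{Cov}(N_1-N_2)=V-4K$.

**Step 4.** *$\xi$ and $\eta$ have Gaussian factors $C_\xi$ and $C_\eta$, each with the same range as $V$, such that $C_\xi+C_\eta\succeq2V$.*

Put $V_i=\operatorname{Cov}(N,N_i)=\operatorname{Cov}N_i+K$. These matrices are symmetric, with $V_i\succeq K$ and $V_1+V_2=V$. By (I) and the independence of $\xi+N$ and $N_2-G$,
$$\varphi_{\xi,G}(a,-c)\,\varphi_{N,N_2}(a,c)=\varphi_\xi(a)\varphi_N(a)\,\varphi_{N_2}(c)\varphi_G(-c).$$
Gaussian characteristic functions never vanish, so for all $a,c$,
$$\varphi_{\xi,G}(a,-c)=\varphi_\xi(a)\,\varphi_G(-c)\,e^{a^\top V_2c}.\tag{3}$$
The independence of $\eta-N$ and $N_1+G$ gives the same identity with $\eta,V_1$ in place of $\xi,V_2$.

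Suppose $Kc=0$. Replacing $c$ by $tc$ in (3) gives $|\varphi_\xi(a)|e^{ta^\top V_2c}\le1$ for all real $t$. Since $\varphi_\xi(a)\ne0$ for small $a$, we get $V_2c=0$, and likewise $V_1c=0$. Thus $K,V_1,V_2,V$ have the same kernel and the same range.

Next, set $c=K^+V_2a$ in (3). With $\xi_0=\xi-V_2K^+(G-\mathbb EG)$, it becomes
$$\varphi_\xi(a)=\varphi_{\xi_0}(a)\,e^{-\frac12a^\top V_2K^+V_2a}.$$
So $\xi$ has Gaussian factor $C_\xi=V_2K^+V_2$, and similarly $\eta$ has $C_\eta=V_1K^+V_1$. Both have the range of $V$. On that range, $K\preceq V/4$ gives $K^+\succeq4V^+$. Hence
$$C_\xi+C_\eta=\tfrac12VK^+V+\tfrac12(V_1-V_2)K^+(V_1-V_2)\succeq2V.$$
Since $\xi^{\mathtt s}$ and $\eta^{\mathtt b}$ are independent, $W$ has Gaussian factor $2V$.

**Step 5.** *Let $(f^{\mathtt s},N^{\mathtt s})$ and $(f^{\mathtt b},N^{\mathtt b})$ be independent copies of $(f,N)$, where $N$ is Gaussian with covariance $V$. Let $W$ be independent of both pairs, with Gaussian factor $(r^{-2}-2)V$ for some $0<r\le1/\sqrt2$. Then any readout of $N^{\mathtt s}-N^{\mathtt b}+W$ has accuracy at most $\mathcal A(p,r)$. If $V=0$, its accuracy is $\frac12$.*

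If $V=0$, the readout is independent of the labels. Otherwise, write $N=\mathbb EN+JX$ with $J$ injective and $X$ standard Gaussian. We may take $W=W_0+\sqrt{r^{-2}-2}\,JX^0$, with $X^0$ an independent standard Gaussian. Then
$$N^{\mathtt s}-N^{\mathtt b}+W=W_0+JU/r,\qquad U=r(X^{\mathtt s}-X^{\mathtt b})+\sqrt{1-2r^2}\,X^0.$$
The vector $U$ is standard Gaussian, and has cross-covariance $rI$ with both $X^{\mathtt s}$ and $-X^{\mathtt b}$.

Condition on $W_0$. Let $\chi(U)$ indicate that the readout is $+1$, and let $q$ be its mean. Let $\pi(X)=\Pr(f=1\mid X)$, which has mean $p$. Two applications of Borell's inequality give
$$\frac\Gamma4=\mathbb E[\chi(U)\pi(X^{\mathtt s})]+\mathbb E[(1-\chi(U))\pi(X^{\mathtt b})]-p\le\Lambda_r(p,q)+\Lambda_r(p,1-q)-p.$$
The function $q\mapsto\Lambda_r(p,q)$ is concave, because its derivative $\Phi\big((\Phi^{-1}(p)-r\Phi^{-1}(q))/\sqrt{1-r^2}\big)$ decreases. Hence $\Gamma/4\le2\Lambda_r(p,\frac12)-p$. Averaging over $W_0$ and using (1) proves the step.

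Equality holds when $X$ is scalar, $f=\operatorname{sign}(X+\Phi^{-1}(p))$, and the readout is $\operatorname{sign}U$.

**Conclusion.** The vector $W$ depends only on $\Pi_2h^{\mathtt s}$ and $\Pi_2h^{\mathtt b}$, so (2) and Steps 2–4 give the structure claimed. Step 5 with $r=\frac12$ gives the bound. The example of §3 attains it once the mean of $D$ is shifted to $\Phi^{-1}(p)$. If no linear function of $\Pi_1h$ is a non-constant Gaussian, then $V=0$. ∎

## B Proof of Theorem 2

**Part (a).** Define $\xi,\eta,G,N_1,N_2$ as in App. A, with $L=S$. They are now scalars. We suppress the index of the sequence.

**Step 1.** *After centering, these variables are tight.*

Call a sequence of real random variables *shift-tight* if it is tight after subtracting medians. For independent $Z,Z'$,
$$\sup_c\Pr(|Z-c|\le t)\ge\sup_c\Pr(|Z+Z'-c|\le t).$$
An interval of probability above $\frac12$ contains every median. So independent summands of a shift-tight sequence are shift-tight.

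Let $\ell(h)$ be a shift-tight sequence of linear scores, and let $R$ be $P$ or $\Pi_1$. The distribution functions of $\ell(h)$ and $\ell(Rh^{\mathtt s})+\ell((I-R)h^{\mathtt b})$ differ by at most the probe divergence. Hence $\ell(Rh)$ and $\ell((I-R)h)$ are shift-tight. Starting from $S$ and splitting along $P,\Pi_1,P,\Pi_1$ in turn reaches all five variables.

Subtract medians from $N_1,N_2,G,\eta$, and add the median of $\eta$ to $\xi$. This preserves (2) and the identity $\xi+\eta=S(h)$. All five variables are now tight.

**Step 2.** *Every joint limit obeys the bound.*

Any subsequence has a further subsequence along which $D(h)$ and the five variables converge jointly. Each linear combination of these six variables is an affine function of $h$. Evaluating it at $\Pi_1h^{\mathtt s}+\Pi_2h^{\mathtt b}$ takes $(D,N_1,N_2)$ from the source and $(\xi,\eta,G)$ from the base. The probe divergence tends to zero, so the two evaluations have the same limit law. By the Cramér–Wold theorem, the limit satisfies (I). The same argument with $P$ gives (II).

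By (II), the limit $T$ of $S(h')$ has the same law as the limit of $S(h)$, so it has no atom at zero. The accuracy therefore converges to that of the limit, which is at most $\mathcal A(p,\frac12)$ by Steps 2–5 of App. A. If $V>0$, then $T$ has a nondegenerate Gaussian factor, and so gives every open interval positive probability. An interval of probability zero thus forces $V=0$ and accuracy $\frac12$.

**Step 3.** *Finite datasets attain the limit.*

Take empirical measures of growing samples from the extremal layer of Theorem 1, with the same projections. By the Glivenko–Cantelli theorem for half-spaces, their largest error $\epsilon$ on half-spaces tends to zero almost surely. Replacing the laws of source and base one at a time bounds both probe divergences by $3\epsilon$. By weak convergence, the accuracies tend to $\mathcal A(p,\frac12)$.

**Part (b).** The divergence $\mathrm{KL}(\mu\|\nu)$ is the mutual information between $Ph$ and $Qh$. A Gaussian pair with correlation $t$ has mutual information $-\frac12\log(1-t^2)$. So linear scores of $Ph$ and of $Qh$ have correlation at most $\rho$ in absolute value.

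Take $L=\Pi_2$, and write $\xi_a,\eta_a,N_a$ for inner products with a vector $a$. Put $v=\operatorname{Var}N_a$ and $w=\operatorname{Var}\xi_a+\operatorname{Var}\eta_a$. By (I) and the AM–GM inequality,
$$v-\frac w2\le v-\operatorname{Cov}(\xi_a,\eta_a)=-\operatorname{Cov}(\xi_a+N_a,\eta_a-N_a)\le\rho\,\frac{w+2v}2.$$
Thus $w\ge(\frac4{1+\rho}-2)v$ for every $a$. Since $W$ is Gaussian, Step 5 of App. A applies with $r^2=(1+\rho)/4$.

For equality, use the extremal layer $(D,S)$ of Theorem 1 and
$$P=\frac12\begin{pmatrix}1&1/\lambda\\\lambda&1\end{pmatrix},\qquad\lambda=\sqrt{\frac{1+\rho}{1-\rho}}.$$
The exchanged and retained coordinates are $S\pm\lambda D$. Their correlation is $-\rho$, so $\mathrm{KL}(\mu\|\nu)=\kappa$. The centered Gaussian $S'=\frac12(\lambda D^{\mathtt s}-\lambda D^{\mathtt b}+S^{\mathtt s}+S^{\mathtt b})$ has correlation $r$ with $D^{\mathtt s}$ and with $-D^{\mathtt b}$. This is the equality case of Step 5. ∎

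## C Proof of Theorem 3

Identify $h$ with $(\alpha,\beta)$, so that $\nu=\mu_\alpha\otimes\mu_\beta$. The hypotheses give $\mathbb E_\mu f=0$ and $\mu(f=y)=\frac12$. Define
$$F_\alpha=\mathbb E_\mu[f\mid\alpha],\quad F_\beta=\mathbb E_\mu[f\mid\beta],\quad Y_\alpha=\mathbb E_\nu[y\mid\alpha],\quad Y_\beta=\mathbb E_\nu[y\mid\beta].$$
Conditioning on $\alpha^{\mathtt s}$ in one term and on $\beta^{\mathtt b}$ in the other gives
$$\Gamma=\mathbb E[F_\alpha Y_\alpha]-\mathbb E[F_\beta Y_\beta].$$

**Part (a).** The common part $\mu\wedge\nu$ has mass $1-\delta$. Let $m_+$ and $m_-$ be its restrictions to $\{f=y\}$ and $\{f\ne y\}$. Their masses $a_\pm$ are at most $\frac12$ and sum to $1-\delta$. Expanding $(\frac12-a_+)(\frac12-a_-)\ge0$ gives
$$a_+a_-\ge\tfrac14-\tfrac\delta2.\tag{4}$$

Let $k_\pm=dm_\pm/d\nu$, so that $k_++k_-\le1$. Put $u=\mathbb E_\nu[k_-\mid\alpha]$ and $v=\mathbb E_\nu[k_+\mid\beta]$.

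In the signed measure $f\mu+y\nu$, the two contributions of $m_-$ cancel. Hence $|f\mu+y\nu|\le\mu+\nu-2m_-$. Taking $\alpha$-marginals gives $|F_\alpha+Y_\alpha|\le2(1-u)$, and so $F_\alpha Y_\alpha\le(1-u)^2$. The same argument for $f\mu-y\nu$ gives $-F_\beta Y_\beta\le(1-v)^2$. Therefore
$$\Gamma\le\mathbb E(1-u)^2+\mathbb E(1-v)^2=1+\delta-\mathbb E[u(1-u)+v(1-v)].$$
Since $u,v\in[0,1]$ are independent under $\nu$,
$$\mathbb E[u(1-u)+v(1-v)]=\mathbb E_\nu[u(1-k_-)+v(1-k_+)]\ge\mathbb E_\nu[uv(2-k_+-k_-)]\ge a_+a_-.$$
With (4), this yields $\Gamma\le\frac34+\frac32\delta$. By (1), $\mathrm{Acc}=(1+\Gamma)/2\le\frac78+\frac34\delta$.

**Part (b).** Given $(\alpha^{\mathtt s},\beta^{\mathtt b})$, the two labels are independent with means $F_\alpha$ and $F_\beta$. The probability of an across-class error is thus
$$\tfrac14\mathbb E_\nu[(1-yF_\alpha)(1+yF_\beta)].$$
If it vanishes, then $\nu$-almost surely $yF_\alpha=1$ or $yF_\beta=-1$. As $\nu$ is a product, either $|F_\alpha|=1$ almost surely or $|F_\beta|=1$ almost surely. Exchanging $\alpha$ with $\beta$ and negating $y$ if needed, assume the former. Then $F_\alpha$ is a fair sign, and equals $f$ under $\mu$.

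Let $B=\{|F_\beta|=1\}$ have probability $b$, and consider the event
$$E=\big(B\cap\{F_\alpha=F_\beta\}\big)\cup\big(B^c\cap\{y\ne F_\alpha\}\big).$$
Under $\nu$, the first piece has probability $b/2$ and the second is null. Up to $\mu$-null sets, $E$ contains both $B$ and $\{y\ne f\}$. Hence
$$\delta\ge\max(b,\tfrac12)-\tfrac b2\ge\tfrac14.$$

**Part (c).** Let $h=(\alpha,\beta)$, let $\phi$ be the identity, and set $f=\operatorname{sign}(\alpha+\beta)$ and $y=\operatorname{sign}(\alpha-\beta)$. Give $\mu$ the following masses.

| | $\beta=-2$ | $\beta=0$ | $\beta=2$ |
|---|---|---|---|
| $\alpha=1$ | $\frac18-\frac\delta2$ | $\frac14$ | $\frac18+\frac\delta2$ |
| $\alpha=-1$ | $\frac18+\frac\delta2$ | $\frac14$ | $\frac18-\frac\delta2$ |

Each value of $(f,y)$ has probability $\frac14$, so Assumption 1 holds. The measure $\nu$ is the same table at $\delta=0$, so the divergence is $\delta$.

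Condition on the labels of an across-class pair. With probability $\frac12$ we have $\beta^{\mathtt b}\ne0$, and then $y(h')=-f^{\mathtt b}$, which is correct. Otherwise $y(h')=\alpha^{\mathtt s}$, which differs from $f^{\mathtt s}$ with probability $\frac14-\delta$. The accuracy is $\frac78+\frac\delta2$. ∎

## D Proof of Theorem 4

**Part (a).** Steps 1–4 of App. A do not require binary labels. Use them with $L=\Pi_2$. Fix the base input and condition on $f^{\mathtt s}=v$. By (2), (I) and Step 4, $\Pi_2h'$ is distributed as
$$(\eta^{\mathtt b}-N^{\mathtt b})+\xi_0+Z+N_v,$$
where the last three terms are independent, $Z\sim\mathcal N(0,C_\xi)$, and $N_v$ has the law of $N$ given $f=v$.

Almost surely, $N_v-\mathbb EN$ lies in the range of $V$, which is the range of $C_\xi$. Translating $Z$ within this range preserves its null sets. The null sets of the displayed law therefore do not depend on $v$.

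For almost every base, matching implies that $\{y=g(x^{\mathtt b},v)\}$ has full measure under the law for $v$, for each $v$ of positive probability. All these sets then have full measure under a single law, so the values $g(x^{\mathtt b},v)$ coincide.

**Part (b).** Let $x=h=(D,S)$ be standard Gaussian. For an integer $n$, define
$$f=\lfloor n^2D\rfloor,\qquad y=\lfloor n^5S\rfloor,\qquad g(x,v)=\Big\lfloor n^5S+\frac{v-f(h)}n\Big\rfloor.$$
Assumption 2 holds, and the algorithm agrees with the model. Let $P$ project orthogonally onto the line through $(1,n^{-4})$. By rotational symmetry, $\delta=0$.

Write $\Delta D=D^{\mathtt s}-D^{\mathtt b}$ and $\Delta S=S^{\mathtt s}-S^{\mathtt b}$. The network outputs the floor of
$$n^5S'=n^5S^{\mathtt b}+n\,\frac{\Delta D+n^{-4}\Delta S}{1+n^{-8}},$$
and the algorithm outputs the floor of $X_n=n^5S^{\mathtt b}+(f^{\mathtt s}-f^{\mathtt b})/n$. These numbers differ by at most $n^{-1}+n^{-3}(|\Delta D|+|\Delta S|)$.

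Since $S^{\mathtt b}$ is independent of both labels, the fractional part of $X_n$ converges in distribution to a uniform variable. So the two floors agree with probability tending to 1. Also, $|f^{\mathtt s}-f^{\mathtt b}|/n\ge1$ with probability tending to 1, and then the output changes. Take $n$ large.

**Part (c).** In the same Gaussian plane, let $f=\operatorname{sign}D$ and $y=\operatorname{sign}S$, with $\operatorname{sign}0=1$. The algorithm $g(x,v)=v\,f(h)\,y(h)$ agrees with the model, and its output flips whenever $v$ does. The bijection $\phi(D,S)=(D,\,S\operatorname{sign}D)$ has independent coordinates, so $\delta=0$. It gives $h'=(D^{\mathtt s},\,f^{\mathtt s}f^{\mathtt b}S^{\mathtt b})$, and hence $y(h')=g(x^{\mathtt b},f^{\mathtt s})$ almost surely. ∎
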